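# On the Optimal Berry–Esseen Rate for Estimating $L_2^2$ Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close to Gaussian a studentized estimator of the $L_2^2$ divergence can be. For bounded densities on $\mathbb R^d$ with $L_2$-smoothness $s>d/4$, the smallest uniform Kolmogorov error compatible with a standard error of order $n^{-1/2}$ is of exact order $n^{1/2-2s/d}$. When $s\le d/2$, a kernel $U$-statistic attains this rate without data splitting, provided $\|p\|_2$ is bounded below. For every $s$, a corrected version attains it, so the optimal rate is faster than $n^{-1/2}$ when $s>d/2$. The bounds include the case $p=q$, and the lower bound applies to all estimators. We also find the trade-off between standard error and Kolmogorov error at other widths, including $s\le d/4$.

## 1 Introduction

Inference about the divergence $D=\int(p-q)^2$ usually starts from an estimate $\check D$ and a standard error $\check S>0$. The worst coverage error of the resulting one-sided confidence bounds is
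$$\mathcal E_{p,q}(\check D,\check S)=\sup_z\left|\mathbb P_{p,q}\left(\frac{\check D-D}{\check S}\le z\right)-\Phi(z)\right|.$$
Krishnamurthy, Kandasamy, Póczos and Wasserman [13] studied a kernel $U$-statistic computed on a three-way split of the data. Their central theorem, for $\beta$-smooth densities, bounds this error by a multiple of
$$n^{\frac{d-4\beta}{8\beta+d}}+n^{-\frac{\beta}{4\beta+2d}}.\tag{1}$$
This is slower than $n^{-1/4}$ for every $\beta$.

We replace (1) by the minimax rate. Let $s$ be the smoothness measured in $L_2$. It equals $\beta$ on Sobolev classes, and $\max\{\beta/2,\beta-d/2\}$ on the bounded members of the bounded variation class of [13]. We prove the following.

1. Without data splitting, and with bandwidth $h\asymp n^{-1/d}$, the studentized kernel $U$-statistic has error $O(n^{-1/2}+n^{1/2-2s/d})$ (Theorem 1).
2. A correction replaces the term $n^{-1/2}$ by any prescribed power $n^{-B}$. It needs neither a Cramér condition nor non-degeneracy (Theorem 2).
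3. No procedure with standard error $O(n^{-1/2})$ has uniform error of smaller order than $n^{1/2-2s/d}$ when $s\ge d/4$ (Theorem 3).
4. The upper and lower bounds match, without logarithmic factors, over a whole range of widths (Theorem 4).

The main new step is Theorem 2. The cumulants of a $U$-statistic are polynomials in the sampling distribution, so they have exactly unbiased estimators. We use these estimators to draw a perturbation whose law, averaged over the data, cancels both the non-Gaussian cumulants and the error in the estimated variance.

Section 2 reviews earlier work, and Section 3 defines the estimators. Section 4 states the results, which are proved in Section 5 and the appendices. Section 6 lists what remains open.

## 2 Related Work

The statistic we start from is essentially that of Anderson, Hall and Titterington [1]. It is also the unbiased MMD statistic [10] with a shrinking bandwidth. Estimation rates and efficiency for quadratic functionals were developed in [2, 3, 8, 14]. Goldenshluger and Lepski [9] treat norms of a density with smoothness measured in $L_r$, using the interpolation and embedding arguments that give our exponent $s$. Robins et al. [18] prove asymptotic normality when the quadratic Hoeffding term dominates.

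Berry–Esseen bounds for studentized non-degenerate $U$-statistics appear in Leung, Shao and Zhang [15] and, under optimal moment conditions, in Jing, Liu, Wang and Zhou [12]. Here the canonical kernel has $5/3$-moment of order $h^{-2d/3}$. After adding the bias and optimizing $h$, Theorem 1.2 of [12] gives $n^{-1/2+d/(d+3s)}$.

Cattaneo et al. [7] derive Edgeworth expansions for a related kernel $U$-statistic in the asymptotically linear regime. The analogues of their error terms here are $n^{-1/2}+(nh^d)^{-1}+\sqrt n\,h^{2s}$, as Theorem 1.1 of [12] also suggests. This is at best $n^{-1/2}+n^{(d-4s)/(2d+4s)}$. Our rate $n^{(d-4s)/(2d)}$ is polynomially faster than both for every $s>d/4$. It also covers $p=q$, where those results do not apply.

Hall and Jing [11] bound coverage errors uniformly for empirical Edgeworth corrections of a mean. Calonico, Cattaneo and Farrell [5] optimize coverage error among local polynomial intervals. We know of no earlier determination of the minimax Kolmogorov error, over all estimators, for a quadratic density functional.

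Several of our tools are borrowed. The variance estimate in Theorem 1 is of the debiased type of Cattaneo, Crump and Jansson [6], and its proof applies an inequality of Zhang [20]. Constructing a signed kernel and then normalizing its positive part is the method of Lou, Bresler and Pananjady [16] for reductions between statistical models. The lower bound uses random bumps as in [3, 9], and its comparison of width with total variation is in the spirit of Low [17].

## 3 The Estimator

We observe independent samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$, and write $Z_i=(X_i,Y_i)$. With $K_h=h^{-d}K(\cdot/h)$, let
$$H(z,z')=K_h(x-x')+K_h(y-y')-K_h(x-y')-K_h(y-x').$$
Put $A_{il}=H(Z_i,Z_l)/\{n(n-1)\}$ for $i\ne l$, and $A_{ii}=0$. Define
$$\rho_i=\sum_lA_{il},\qquad \hat D=\sum_i\rho_i,\qquad P=\sum_i\rho_i^2,\qquad Q=\sum_{i,l}A_{il}^2 .$$
The **plain estimator** is $\hat D$, with standard error $\hat S$ given by
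$$\hat S^2=\max\{\hat v,n^{-2}\},\qquad \hat v=4P-2Q-4\hat D^2/n .$$

Let $f=p-q$ and $\bar H(z)=\mathbb EH(z,Z_1)=(K_h*f)(x)-(K_h*f)(y)$. Write $\mu_1=\mathbb E\bar H(Z_1)^2$ and $\mu_2=\mathbb EH(Z_1,Z_2)^2$. Then $\hat D$ has mean $D_h=\int f\,(K_h*f)$ and variance
$$v=\frac{4(n-2)(\mu_1-D_h^2)+2(\mu_2-D_h^2)}{n(n-1)}.\tag{2}$$

The **corrected estimator** depends on an integer $J\ge3$. Set aside groups of observations numbered $0,\dots,J$, each consisting of $J$ blocks of size $N=\lfloor n/\log n\rfloor$. Compute the plain estimator from the remaining $n_0=n-J(J+1)N$ observations. Call it $\hat D_0$, and let $\kappa_j$ be its $j$th cumulant.

For a connected loopless multigraph $G$, let $I(G)=\mathbb E\prod_{\{i,l\}\in G}H(Z_i,Z_l)$, where the product is over edges. Cumulants are multilinear and vanish on families that split into two independent parts. The moment–cumulant formula therefore gives
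$$\kappa_j=\binom{n_0}{2}^{-j}\sum_{(e_1,\dots,e_j)}\ \sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{a=1}^tI(G_a).\tag{3}$$
The first sum is over $j$-tuples of pairs from $\{1,\dots,n_0\}$ that form a connected multigraph. The second is over partitions $\mathcal P$ of its $j$ edges. The graphs $G_1,\dots,G_t$, with $t\le j$, are the connected components of the parts of $\mathcal P$.

For $j\le J$, replace each $I(G_a)$ in (3) by its $U$-statistic $\hat I(G_a)$ computed from the $a$th block of group $i$. This gives an unbiased estimator $\hat\kappa_j^{(i)}$ of $\kappa_j$. Note that $\mu_1=I(G)$ for the path with two edges, and let $\hat\mu_1$ be its estimate from the first block of group 0. Define
$$\hat v_0=(\hat\kappa_2^{(0)})_+,\qquad \tau^2=\frac1{n^2h^d}+\frac{(\hat\mu_1)_+}{n\log n},$$
$$\hat\Lambda_i(u)=\frac{\hat\kappa_2^{(i)}-\hat v_0}{2\tau^2}u^2+\sum_{j=3}^J\frac{\hat\kappa_j^{(i)}}{j!\,\tau^j}u^j,\qquad i=1,\dots,J.$$
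Define coefficients $\hat c_k$ and a signed density $\hat\pi$ by
$$\sum_{a=1}^J\frac{(-1)^a}{a!}\prod_{i=1}^a\hat\Lambda_i(u)=\sum_{k=2}^{J^2}\hat c_ku^k,\qquad \hat\pi(x)=\phi(x)\Big(1+\sum_{k=2}^{J^2}\hat c_k\mathrm{He}_k(x)\Big).$$
Here $\phi=\Phi'$, and the Hermite polynomials satisfy $\int e^{\mathrm itx}\mathrm{He}_k(x)\phi(x)\,dx=(\mathrm it)^ke^{-t^2/2}$. In particular $\int\hat\pi=1$. Draw $\zeta$ from the density $\hat\pi_+/\int\hat\pi_+$ and set
$$\tilde D=\hat D_0+\tau\zeta,\qquad \tilde S^2=\hat v_0+\tau^2 .$$

External randomness can be avoided. The ranks of the first coordinates of the $X_i$ used in $\hat D_0$ form a uniform permutation, independent of $\hat D_0$ and of the groups. Generating $\zeta$ from this permutation by the quantile transform changes $\mathcal E_{p,q}$ by at most $1/n_0!$.

## 4 Theoretical Properties

Write $\nabla_up=p(\cdot+u)-p$.

**Definition.** Let $1\le r\le2$ and $\beta,L>0$. The Nikolskii class $\mathcal N_r^\beta(L)$ consists of the densities with $\|p\|_\infty\le L$ and $\|\nabla_u^{\lfloor\beta\rfloor+1}p\|_r\le L|u|^\beta$ for all $u$. For integer $\beta$, the class $\mathcal W_r^\beta(L)$ consists of the densities with $\|p\|_\infty\le L$ and $\|\partial^\alpha p\|_r\le L$ for $1\le|\alpha|\le\beta$.

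Thus $\mathcal W_1^\beta$ is the bounded variation class of [13] with a bound on the supremum norm. That norm also enters the constants in their proof of (1).

**Assumption.** The class $\mathcal F$ is $\mathcal N_r^\beta(L)$ or $\mathcal W_r^\beta(L)$, and
$$s=\max\{\beta r/2,\ \beta-d/r+d/2\}.$$
The kernel $K$ is bounded, even and compactly supported. It has integral one, and its moments of orders $1\le|\alpha|\le2s$ vanish.

Constants $c,C$ depend only on $\mathcal F$, $K$ and the parameters declared fixed. All statements are for $n$ beyond a threshold with the same dependence.

We begin with the plain estimator.

**Theorem 1.** *Fix $\lambda,c_0>0$ and let $h^d=\lambda/n$. For all $p,q\in\mathcal F$ with $\|p\|_2\ge c_0$,*
$$\mathcal E_{p,q}(\hat D,\hat S)\le C\big(n^{-1/2}+n^{1/2-2s/d}\big),$$
*and $\hat S\le Cn^{-1/2}$ with probability at least $1-C/n$.*

The bandwidth does not depend on the smoothness. It keeps the quadratic Hoeffding term at order $n^{-1/2}$, which is why $p=q$ causes no difficulty. The condition on $\|p\|_2$ is automatic for densities supported on a fixed bounded set, and the next result does not need it.

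**Theorem 2.** *Fix $\delta\in(0,1)$, $B>0$ and $J\ge\max\{3,7B/\delta\}$. Suppose that $n^\delta\le h^{-d}\le n^{2-\delta}$, and put $\ell=1/(nh^{d/2})$. For all densities $p,q$ bounded by $L$,*
$$\mathcal E_{p,q}(\tilde D,\tilde S)\le Cn^{-B}+|D_h-D|/\ell .$$
*The last term is at most $Ch^{2s}/\ell$ when $p,q\in\mathcal F$. Moreover, with probability at least $1-Cn^{-B}$,*
$$\Big|\tilde S^2-\frac{\sigma_h^2}{n}\Big|\le C\Big(\ell^2+\frac{D}{n\log n}\Big),\qquad\text{where }\sigma_h^2=4\operatorname{Var}\bar H(Z_1)\le CD.\tag{4}$$

Up to $n^{-B}$, only the smoothing bias remains. No procedure of comparable width can remove its effect. Put $\varepsilon_n=n^{-4s/(4s+d)}$.

**Theorem 3.** *There is a smooth, compactly supported $p_0\in\mathcal F$, constant on $[0,1]^d$, with the following property. Let $q_0\in\mathcal F$ be constant on $[0,1]^d$. Let $\ell\ge n^{-1/2}$, or merely $\ell\ge1/n$ if $r=2$. Every possibly randomized pair $(\check D,\check S)$ with $\mathbb P_{p_0,q_0}(\check S\le\ell)\ge1/2$ satisfies*
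$$\sup_{p\in\mathcal F}\mathcal E_{p,q_0}(\check D,\check S)\ge c\min\big\{1,(\varepsilon_n/\ell)^{1+4s/d}\big\}.$$

One may take $q_0=p_0$ or a distant translate of $p_0$. The obstruction is therefore present both at and away from the null.

To combine these results, fix a sufficiently large constant $C_0$ and define
$$\mathcal E_n^\star(\ell)=\inf_{(\check D,\check S)}\ \sup_{p,q\in\mathcal F}\mathcal E_{p,q}(\check D,\check S).$$
The infimum is over all pairs such that $\mathbb P_{p,q}\{\check S\le C_0(\ell+\sqrt{D/n})\}\ge1/2$ for all $p,q\in\mathcal F$. Since $D\le2L$, the choice $\ell=n^{-1/2}$ describes procedures of parametric width.

**Theorem 4 (minimax Berry–Esseen rate).** *Fix $\eta>0$ and let $\varepsilon_n\le\ell\le n^{-\eta}$. If $r<2$, assume also that $\ell\ge n^{-1/2}$. Then*
$$\mathcal E_n^\star(\ell)\asymp(\varepsilon_n/\ell)^{1+4s/d}.$$
*In particular, for every $s\ge d/4$,*
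$$\mathcal E_n^\star(n^{-1/2})\asymp n^{1/2-2s/d}.$$

Efficiency costs only an arbitrarily slowly growing factor. Take $h^d=\lambda_n/n$ with $\lambda_n\to\infty$ and $\lambda_n\le\log n$. The error in Theorem 2 is then $O(\lambda_n^{1/2+2s/d}n^{1/2-2s/d})$ for large $B$. By (4) and Lemma 5 below, $n\tilde S^2$ converges in probability to the efficient variance $4\operatorname{Var}_pf(X)+4\operatorname{Var}_qf(Y)$.

We now compare with (1). On Sobolev classes $s=\beta$, and Theorem 1 already improves (1) polynomially for every $\beta>d/4$. On $\mathcal W_1^\beta(L)$ the optimal error at parametric width is as follows.

| Smoothness | Optimal error |
|---|---|
| $\beta\le d/2$ | does not tend to zero |
| $d/2<\beta\le d$ | $n^{1/2-\beta/d}$ |
| $\beta\ge d$ | $n^{3/2-2\beta/d}$ |

This is polynomially smaller than (1) when $\beta/d>(1+\sqrt{17})/8\approx0.64$. When $1/4<\beta/d<(1+\sqrt{17})/8$, Theorem 3 shows that (1) cannot hold uniformly over this class. The discrepancy comes from the bias bound $h^{2\beta}$ in [13]. That bound is deduced from $L_1$ control of the derivatives of a convolution, whereas pointwise control near the origin is needed.

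## 5 Proofs

For random variables, $\|\cdot\|_\nu$ denotes the $L_\nu$ norm, and constants may depend on $\nu$. With $m=h^{-d}$, boundedness of $K$, $p$ and $q$ gives
$$|H|\le Cm,\qquad \sup_z\mathbb E|H(z,Z_1)|\le C,\qquad \mu_2\le Cm,\qquad D_h^2\le\mu_1\le CD\le C.\tag{5}$$
The bound on $\mu_1$ uses $\|K_h*f\|_2\le\|K\|_1\|f\|_2$. The following lemma is proved in Appendix C.

**Lemma 5.** *For $p,q\in\mathcal F$, we have $|D_h-D|+\|K_h*f-f\|_2^2\le Ch^{2s}$. Also $\sup_{p\in\mathcal F}\|\nabla_up\|_2\to0$ as $u\to0$.*

This section proves Theorems 2–4. Theorem 1 is proved in Appendix A.

### 5.1 Proof of Theorem 2

Set
$$w^2=\mu_1/n+\ell^2,\qquad b=1/n+\ell^2,\qquad\gamma=n^{-\delta/7}.$$
Then $w^2\le Cb$ and $b/w\le m^{-1/2}+\ell\le2n^{-\delta/2}$.

Write $\xi\prec a$ if for each $\nu\ge2$ there is a $C$ with $\|\xi\|_\nu\le C(\log n)^Ca$. This relation is preserved by finite sums and products. The estimates we need are proved in Appendix B.

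**Lemma 6.** *(i) $|\kappa_j|\le(Cj^3)^jw^2b^{j-2}$ for all $j\ge2$, with $C$ independent of $j$.*

*(ii) $\hat\kappa_j^{(i)}\prec w^2b^{j-2}$ for $3\le j\le J$.*

*(iii) $\hat\kappa_2^{(i)}-\kappa_2\prec wb$ and $(\hat\mu_1-\mu_1)/n\prec wb$.*

**The standard error.** By (iii) and Markov's inequality, with probability at least $1-Cn^{-B}$ group 0 satisfies
$$|\hat\mu_1-\mu_1|/n\le w^2/2,\qquad|\hat v_0-\kappa_2|\le\gamma^2w^2/(2\log n).$$
On this event,
$$\frac{w^2}{2\log n}\le\tau^2\le\ell^2+\frac{2w^2}{\log n},\qquad|\hat v_0-\kappa_2|\le\gamma^2\tau^2.$$
Combining this with (5), and with (2) at sample size $n_0=n\{1-O(1/\log n)\}$, proves (4).

From now on we condition on a value of group 0 in this event. Let $U=(\hat D_0-D_h)/\tau$, $\sigma^2=\hat v_0/\tau^2$, $k_j=\kappa_j/\tau^j$ and $M=2\lceil\log^4n\rceil$. For $3\le j\le M$ we have $(j-2)/2\ge j/6$, so (i) gives $|k_j|\le(CM^3\sqrt{\log n}\,n^{-\delta/6})^j$. Hence
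$$\sigma^2\le C\log n,\qquad|k_2-\sigma^2|\le\gamma^2,\qquad|k_j|\le\gamma^j\quad(3\le j\le M).\tag{6}$$

**Taking the positive part.** In the same way, (ii) and (iii) bound the $L_\nu$ norm of each coefficient of $\hat\Lambda_i$ by $C\gamma^2$. So $\|\hat c_k\|_\nu\le C\gamma^2$ for every fixed $\nu$. Since $\int\hat\pi=1$ and $(1+y)_-\le|y|^\nu$,
$$\mathbb E\int\Big|\frac{\hat\pi_+}{\int\hat\pi_+}-\hat\pi\Big|=2\,\mathbb E\int\hat\pi_-\le2\,\mathbb E\int\Big|\sum_k\hat c_k\mathrm{He}_k\Big|^\nu\phi\le C\gamma^{2\nu}.$$
Taking $\nu$ large, the density of $\zeta$ is within $Cn^{-B}$ of $\pi=\mathbb E\hat\pi$ in $L_1$. Also, $\zeta$ is independent of $U$.

The polynomials $\hat\Lambda_i$ are independent, with common mean
$$\Lambda(u)=(k_2-\sigma^2)u^2/2+\sum_{j=3}^Jk_ju^j/j!.$$
Thus $\pi$ has Fourier transform $\Pi(\mathrm it)e^{-t^2/2}$, where $\Pi=\sum_{a=0}^J(-\Lambda)^a/a!$.

**Cancellation.** The entire function $g(u)=\exp(\sum_{j=2}^Mk_ju^j/j!)$ has Taylor coefficients $g_j=\mathbb EU^j/j!$ for $j\le M$. By (6) and Cauchy's estimate on the circle $|u|=2\log n$,
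$$|g_j|\le e^{C\log^3n}(2\log n)^{-j}\qquad\text{for all }j.$$
Because $M$ is even, the Taylor remainder of $\mathbb Ee^{\mathrm itU}$ after degree $M-1$ is at most $g_Mt^M$. For $|t|\le\log n$ it follows that
$$|\mathbb Ee^{\mathrm itU}-g(\mathrm it)|\le3e^{C\log^3n}\Big(\frac{|t|}{2\log n}\Big)^M\le C|t|n^{-B}.$$
In the same range, (6) gives $|\Lambda(\mathrm it)|\le(\gamma t)^2\le1$ and
$$g(\mathrm it)=e^{-\sigma^2t^2/2+\Lambda(\mathrm it)}\{1+O(|\gamma t|^{J+1})\},\qquad e^{\Lambda(\mathrm it)}\Pi(\mathrm it)=1+O(|\gamma t|^{J+1}).$$
Since $\gamma^{J+1}\le n^{-B}$, we obtain
$$\big|\Pi(\mathrm it)\,\mathbb Ee^{\mathrm itU}-e^{-\sigma^2t^2/2}\big|\le Cn^{-B}(|t|+|t|^{J+1}),\qquad|t|\le\log n.$$
For $|t|>\log n$ the left side is at most $C|t|^{J^2}$.

By Fourier inversion, the distribution functions of $\mathrm{Law}(U)*\pi$ and $N(0,1+\sigma^2)$ differ by at most
$$\frac1{2\pi}\int\big|\Pi(\mathrm it)\,\mathbb Ee^{\mathrm itU}-e^{-\sigma^2t^2/2}\big|\,\frac{e^{-t^2/2}}{|t|}\,dt\le Cn^{-B}.$$
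Therefore $(\tilde D-D_h)/\tilde S=(U+\zeta)/\sqrt{1+\sigma^2}$ is within $Cn^{-B}$ of $N(0,1)$ in Kolmogorov distance.

Finally, $\tilde S$ is determined by group 0 and $\tilde S\ge\ell$. Centering at $D$ instead of $D_h$ thus adds at most $|D_h-D|/\ell$. Averaging over group 0 and applying Lemma 5 completes the proof. ∎

### 5.2 Proof of Theorem 3

We perturb $p_0$ so that the divergence moves by $\theta$, while the law of the data moves by only a small fraction of $\theta/\ell$ in total variation.

**The perturbations.** Take a smooth, compactly supported density that is constant and positive near the origin. A sufficiently large dilation gives a density $p_0$ that satisfies the constraints of $\mathcal F$ with $L/2$ in place of $L$, and equals a constant $a_0\in(0,1]$ on $[0,1]^d$.

In this proof, let $m$ be the smallest $d$th power of an integer with $m\ge(48n\ell/a_0)^2$, and let $h=m^{-1/d}$. Then $m\asymp(n\ell)^2$. Set $k=m$ if $r=2$, and $k=\lceil mh^{\beta r}\rceil$ if $r<2$.

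Divide $[0,1]^d$ into $m$ cubes of side $h$, and form $k$ disjoint families of $\lfloor m/k\rfloor$ cubes. Independently in each family, choose a cube uniformly, with lower corner $x_i$, and a uniform sign $\epsilon_i$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\int\psi^2=1$, and put
$$\varphi(x)=a\sum_{i=1}^k\epsilon_i\,\psi\big((x-x_i)/h\big),\qquad\theta=\|\varphi\|_2^2=a^2k/m.$$

We have $\|\partial^\alpha\varphi\|_r\le Cah^{-|\alpha|}(k/m)^{1/r}$ for $|\alpha|\le\lfloor\beta\rfloor+1$. Consequently $\|\nabla_u^{\lfloor\beta\rfloor+1}\varphi\|_r\le Ca(k/m)^{1/r}(|u|/h)^\beta$. So $p_0+\varphi\in\mathcal F$ whenever
$$a\le c_1\min\{1,h^\beta(m/k)^{1/r}\},$$
for a small constant $c_1\le1$. The largest permitted $\theta$ is $c_1^2\min\{k/m,\ h^{2\beta}(k/m)^{1-2/r}\}$. Its order is

- $h^{2\beta}$ if $r=2$;
- $h^{\beta r}$ if $r<2$ and $\beta r\le d$, since then $k/m\asymp h^{\beta r}$;
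- $h^{2\beta+d-2d/r}$ if $r<2$ and $\beta r>d$, since then $k=1$.

In each case this is $h^{2s}$. We may therefore choose $a$ so that $\theta=\min\{\ell,c_2h^{2s}\}$.

Let $D_0=\|p_0-q_0\|_2^2$. Since $p_0-q_0$ is constant on the unit cube, every pair $(p_0+\varphi,q_0)$ has divergence exactly $D_0+\theta$.

**Total variation.** Let $\mathbb P_0$ be the law of the data under $(p_0,q_0)$, and let $\mathbb P_1$ be the mixture over $\varphi$ of the laws under $(p_0+\varphi,q_0)$.

Put $y=n\theta/(a_0k)$. Then $y\le1$. Indeed, for $r=2$ we have $y\le n\ell/(a_0m)$ and $n\ell\ge1$. For $r<2$ we have $y=na^2/(a_0m)$, with $a\le1$ and $m\ge48^2n/a_0^2$.

With $\varphi'$ an independent copy of $\varphi$,
$$1+\chi^2(\mathbb P_1,\mathbb P_0)=\mathbb E\Big(1+\frac{\langle\varphi,\varphi'\rangle}{a_0}\Big)^n\le\mathbb Ee^{n\langle\varphi,\varphi'\rangle/a_0}=\Big(1+\frac{\cosh y-1}{\lfloor m/k\rfloor}\Big)^k\le\exp\Big(\frac{2n^2\theta^2}{a_0^2m}\Big).$$
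The exponent is at most $2\{\theta/(48\ell)\}^2\le1$. Hence
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\tfrac12\sqrt{\chi^2}\le\theta/(48\ell).$$

**The two pivots.** Let $\mathcal E$ be the supremum in the theorem. We may assume $\mathcal E\le1/10$. Put $T_0=(\check D-D_0)/\check S$ and $T_1=T_0-\theta/\check S$. For $i=0,1$, the law of $T_i$ under $\mathbb P_i$ is within $\mathcal E$ of $N(0,1)$ in Kolmogorov distance.

Let $[t]$ denote $t$ truncated to $[-3,3]$. This function has total variation 6, so
$$\mathbb E_0\big([T_0]-[T_1]\big)\le12\,\mathcal E+6\,\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le12\,\mathcal E+\theta/(8\ell).$$
The integrand is nonnegative. It is at least $\theta/\ell$ on the event $\{\check S\le\ell,\ |T_0|\le2\}$, whose $\mathbb P_0$-probability is at least $1/2-2\Phi(-2)-2\mathcal E\ge1/4$. Therefore
$$\mathcal E\ge\frac{\theta}{96\ell}\ge c\min\Big\{1,\frac{(n\ell)^{-4s/d}}{\ell}\Big\}=c\min\big\{1,(\varepsilon_n/\ell)^{1+4s/d}\big\}.\qquad∎$$

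### 5.3 Proof of Theorem 4

For the lower bound, apply Theorem 3 with $q_0=p_0$ and with $C_0\ell$ in place of $\ell$.

For the upper bound, take $h^{-d}=(n\ell)^2$, which lies in $[n^{2d/(4s+d)},n^{2-2\eta}]$. Apply Theorem 2 with $B=4s/d$ and a small enough $\delta$. The width constraint follows from (4), and
$$n^{-B}\le h^{2s}/\ell=(\varepsilon_n/\ell)^{1+4s/d}.\qquad∎$$

## 6 Discussion

In the range of Theorem 4, the best achievable Gaussian approximation is determined by the smoothness and the width. Skewness and variance estimation impose no further polynomial limit.

The corrected estimator is a theoretical construction. Its block sizes are chosen for a short proof and require very large $n$, and we report no simulations. The plain estimator takes quadratic time and is already rate-optimal for $d/4<s\le d/2$.

Two questions remain. For $r<2$ we have not determined the trade-off at widths below $n^{-1/2}$ near $p=q$, where thresholding may help. We also do not know whether an efficient estimator can attain $n^{1/2-2s/d}$ without a diverging factor.

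## Appendix A. Proof of Theorem 1

We use three known inequalities. The first two are also used in Appendix B.

**(I1)** If $\xi_l\in[0,a]$ are independent and $\sum\mathbb E\xi_l\le a$, then $\mathbb E\exp(\sum\xi_l/a)\le e^{e-1}$. This follows from $e^x\le1+(e-1)x$ on $[0,1]$.

**(I2)** Let $F$ and $F_{-i}$ be bounded functions of independent variables, with $F_{-i}$ not depending on the $i$th variable. For $\nu\ge2$,
$$\|F-\mathbb EF\|_\nu\le C_\nu\Big\|\Big(\sum_i(F-F_{-i})^2\Big)^{1/2}\Big\|_\nu.$$
To see this, let $\mathbb E_i$ condition on the first $i$ variables. The martingale differences of $F$ are $d_i=(\mathbb E_i-\mathbb E_{i-1})(F-F_{-i})$. Apply Burkholder's inequality $\|\sum d_i\|_\nu\le C_\nu\|(\sum d_i^2)^{1/2}\|_\nu$ [4]. Then apply Stein's inequality $\|(\sum(\mathbb E_i\xi_i)^2)^{1/2}\|_\nu\le C_\nu\|(\sum\xi_i^2)^{1/2}\|_\nu$, which holds for any filtration [19].

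**(I3)** Let $Z_i'$ be independent copies of the $Z_i$. Let $F^{(i)}$ be $F$ with $Z_i$ replaced by $Z_i'$, and put $\Delta_iF=F-F^{(i)}$. Suppose $W,V,U$ are bounded functions of the sample, with $\mathbb EW=0$, $\mathbb EW^2=1$ and $\sum_i\mathbb E(\Delta_iV\mid Z_1,\dots,Z_n)=W$. Then the Kolmogorov distance between $W+U$ and $N(0,1)$ is at most
$$\mathbb E\Big|1-\tfrac12\sum_i\Delta_iV\Delta_iW\Big|+\mathbb E\Big|\sum_i|\Delta_iV|\,\Delta_iW\Big|+\tfrac32\sum_i\mathbb E|\Delta_iV\Delta_iU|+\mathbb E|U|.\tag{7}$$
This is Corollary 4.3 of [20], applied to resampling a uniformly chosen coordinate, followed by Jensen's inequality.

**The variance is of order $1/n$.** Here $m=n/\lambda$, so (2) and (5) give $v\le C/n$. By Lemma 5,
$$\mathbb EK_h(X_1-X_2)^2=m\int K(u)^2\big(\|p\|_2^2-\tfrac12\|\nabla_{hu}p\|_2^2\big)\,du\ge cm.$$
The conditional mean of $H(Z_1,Z_2)$ given $X_1,X_2$ is $K_h(X_1-X_2)+O(1)$. So $\mu_2\ge cm$, and (2) gives $v\ge c/n$.

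**The effect of one observation.** Let $\xi_i=(Z_i,Z_i')$. Consider $g_i=g(\xi_i)$ and $a_{il}=a(\xi_i,\xi_l)$, $i\ne l$, satisfying
$$|a_{il}|+|g_i|\le C/n,\qquad\mathbb E(|a_{il}|\mid\xi_i)+\mathbb E(|a_{il}|\mid\xi_l)\le C/n^2.$$
Put $x_i=\sum_{l\ne i}a_{il}$, and let $F$ be either $\sum_ix_i(x_i+g_i)$ or $\sum_ix_i|x_i+g_i|$. Let $F_{-i}$ be obtained by deleting index $i$ from all sums. We claim that
$$\|F-F_{-i}\|_2\le Cn^{-2},\qquad\|F-\mathbb EF\|_2\le Cn^{-3/2}.\tag{8}$$

Set $y_i=1/n+\sum_{l\ne i}(|a_{il}|+|a_{li}|)$. By (I1), each moment of $ny_i$ is bounded conditionally on $\xi_i$ and any one other $\xi_l$. Moreover,
$$|F-F_{-1}|\le Cy_1^2+C\sum_{i\ne1}|a_{i1}|y_i.$$
By Cauchy–Schwarz, the square of the last sum is at most $y_1\sum_{i\ne1}|a_{i1}|y_i^2$. Conditioning its $i$th term on $(\xi_1,\xi_i)$ bounds the expectation by $Cn\cdot n^{-2}\cdot n^{-3}$. This proves the first part of (8), and (I2) gives the second.

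**The variance estimate.** Apply (8) to $P$, with $a_{il}=A_{il}$ and $g_i=0$. For the other two terms of $\hat v$, we have
$$|Q-Q_{-i}|\le2y_i^2,\qquad|\hat D^2-\hat D_{-i}^2|\le4y_i(|\hat D|+y_i),\qquad\|\hat D\|_4\le\sum_i\|y_i\|_4\le C.$$
Thus $\|\hat v-\hat v_{-i}\|_2\le Cn^{-2}$. Direct calculation gives
$$\mathbb EP=\frac{(n-2)\mu_1+\mu_2}{n(n-1)},\qquad\mathbb EQ=\frac{\mu_2}{n(n-1)}.\tag{9}$$
With $\mathbb E\hat D^2=D_h^2+v$ and (2), this yields $\mathbb E\hat v=v+O(n^{-2})$. Using (I2), we conclude that
$$\|\hat v/v-1\|_2\le Cn^{-1/2},\qquad\|\Delta_i\hat v/v\|_2\le C/n.$$

Let $\Gamma$ be the inverse square root of $\hat v/v$ after truncating $\hat v/v$ to $[1/2,2]$. Then $\|\Gamma-1\|_2\le Cn^{-1/2}$ and $\|\Delta_i\Gamma\|_2\le C/n$. By Chebyshev's inequality, outside an event of probability $C/n$ we have $\Gamma=\sqrt v/\hat S$ and $\hat S^2\le2v$.

**The normal approximation.** Let $W=(\hat D-D_h)/\sqrt v$ and $\vartheta=(D_h-D)/\sqrt v$. Lemma 5 gives $|\vartheta|\le Cn^{1/2-2s/d}$. We may assume $|\vartheta|\le1$, as otherwise the bound is trivial.

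Write $W=W_1+W_2$ for the linear and quadratic Hoeffding components, and let $V=W_1+W_2/2$. Since $\sum_i\mathbb E(\Delta_iW_j\mid Z_1,\dots,Z_n)=jW_j$, this $V$ satisfies the condition in (I3). Take
$$U=\vartheta+(W+\vartheta)(\Gamma-1).$$
Then $W+U=(\hat D-D)/\hat S$ with probability at least $1-C/n$.

We have $\sqrt v\,\Delta_iW=2x_i$ and $\sqrt v\,\Delta_iV=x_i+g_i$, where now
$$a_{il}=\frac{H(Z_i,Z_l)-H(Z_i',Z_l)}{n(n-1)},\qquad g_i=\frac{\bar H(Z_i)-\bar H(Z_i')}{n}.$$
Exchanging $Z_i$ with $Z_i'$ shows that $\frac12\sum_i\mathbb E\Delta_iV\Delta_iW=\mathbb EW^2=1$ and $\mathbb E(|\Delta_iV|\Delta_iW)=0$. By (8), the first two terms of (7) are therefore at most $Cn^{-3/2}/v\le Cn^{-1/2}$.

Next, (I1) gives $\|\Delta_iW\|_4+\|\Delta_iV\|_4\le Cn^{-1/2}$, and (I2) gives $\|W\|_4\le C$. Since
$$\Delta_iU=(\Gamma-1)\Delta_iW+(W^{(i)}+\vartheta)\Delta_i\Gamma,$$
Hölder's inequality gives $\mathbb E|\Delta_iV\Delta_iU|\le Cn^{-3/2}$. Finally, $\mathbb E|U|\le|\vartheta|+Cn^{-1/2}$. Substituting into (7) proves the theorem. ∎

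## Appendix B. Proof of Lemma 6

**Part (i).** Let $G$ be connected, with $k$ vertices and $j\ge2$ edges.

Suppose first that $G$ is not a tree. Choose a spanning tree, bound each of the other $j-k+1\ge1$ factors by $Cm$, and integrate out the leaves one at a time using (5). This gives
$$n^{k-2j}|I(G)|\le C^j\ell^{2(j-k+1)}n^{2-k}.$$

Suppose next that $G$ is a tree. Integrating out two leaves produces a factor $\bar H(Z_u)\bar H(Z_{u'})$, possibly with $u=u'$. Bound its absolute value by $\{\bar H(Z_u)^2+\bar H(Z_{u'})^2\}/2$, and integrate the remaining tree towards $u$ or $u'$. This gives $|I(G)|\le C^j\mu_1$, with $k=j+1$.

A single edge has $|I(G)|=|D_h|\le\min\{C,\sqrt n\,w\}$. Writing $\langle G\rangle=n^{k-1-2j}|I(G)|$, we have shown
$$\langle G\rangle\le C^jb^j\ \ (j\ge1),\qquad\langle G\rangle\le\frac{C^jw^2b^{j-2}}{n}\ \ (j\ge2),\qquad\langle G\rangle\le\frac{w}{\sqrt n}\ \ (j=1).\tag{10}$$

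Now consider a term of (3) whose tuple covers $k$ indices. Let $G_a$ have $n_a$ vertices. The union of the $G_a$ is connected, so $k-1\le\sum_a(n_a-1)$. Therefore
$$n^{k-2j}\prod_a|I(G_a)|\le n\prod_a\langle G_a\rangle\le C^jw^2b^{j-2}.\tag{11}$$
For the last step, apply the second bound of (10) to one component with at least two edges. If there is no such component, apply the third bound to two single edges. Use the first bound for all other components.

At most $n^kk^{2j}$ tuples cover exactly $k$ indices, and $k\le j+1$. Also $\sum_{\mathcal P}(|\mathcal P|-1)!\le j^j$ and $\binom{n_0}2^{-j}\le C^jn^{-2j}$. Summing (11) proves (i).

**Part (iii).** Form $A,\rho,\hat D,P,Q$ as in Section 3 from one block of size $N$. Factors of $n/N$ are absorbed by $\prec$. Let
$$R=\max_i\sum_l|A_{il}|,\qquad\Sigma=\sum_{i,l}|A_{il}|.$$
By (5), $\max|A_{il}|\prec\ell^2$ and $\mathbb E\Sigma\le C$. Applying (I1) to row $i$ conditionally on $Z_i$, and then a union bound, gives $R\prec b$.

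For $F\in\{\hat D,\Sigma,Q,P\}$, define $F_{-i}$ by setting row and column $i$ of $A$ to zero. The differences $F-F_{-i}$ are, respectively,
$$2\rho_i,\qquad2\sum_l|A_{il}|,\qquad2\sum_lA_{il}^2,\qquad\rho_i^2+2(A\rho)_i-\sum_lA_{il}^2.$$
The operator norm of the symmetric matrix $A$ is at most $R$. So the sums over $i$ of the squares of these differences are at most $4P$, $4R\Sigma$, $4R^2Q$ and $CR^2(P+Q)$. By (I2) and Hölder's inequality,
$$\|\Sigma\|_\nu\le C+C\|R\|_\nu^{1/2}\|\Sigma\|_\nu^{1/2},$$
$$\|P-\mathbb EP\|_\nu+\|Q-\mathbb EQ\|_\nu\le C\|R\|_{2\nu}\|P+Q\|_\nu^{1/2}.$$
By (9), $\mathbb E(P+Q)\prec w^2$, and we know that $b\le2w$. Solving the resulting quadratic inequalities gives
$$\Sigma\prec1,\qquad P+Q\prec w^2,\qquad|P-\mathbb EP|+|Q-\mathbb EQ|\prec wb,\qquad\hat D-D_h\prec w.\tag{12}$$

The block estimates of $\mu_1$ and $\mu_2$ are $\frac{N(N-1)}{N-2}(P-Q)$ and $N(N-1)Q$. Their errors are therefore $\prec nwb$ and $\prec n^2wb$. The product of two block estimates of $D_h$ differs from $D_h^2$ by $\prec w$, since $|\hat D|\le\Sigma$. The estimator $\hat\kappa_2^{(i)}$ is (2), at sample size $n_0$, with these three estimates substituted. Since $1/n\le b$, part (iii) follows.

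**Part (ii).** It suffices to prove (10) for $\hat I(G)$, with $\prec$ in place of $\le$, when $j\le J$. The argument leading from (10) to (i) then applies unchanged. The case $j=1$ follows from (12).

For $j\ge2$, the quantity $n^{k-2j}\hat I(G)$ equals, up to constants and powers of $\log n$, the sum of $\prod_{\{u,u'\}\in G}A_{\iota(u)\iota(u')}$ over injective maps $\iota$ from the vertices of $G$ into the block. We must show that this sum is $\prec w^2b^{j-2}$.

If $G$ is not a tree, choose a spanning tree as before. The sum of the absolute values of the products over all maps is at most
$$(\max|A_{il}|)^{j-k+1}\,\Sigma\,R^{k-2}\prec\ell^2b^{j-2}.$$

If $G$ is a tree, first sum over all maps, injective or not. Summing out two leaves gives a factor $\rho_{\iota(u)}\rho_{\iota(u')}$. The argument of part (i) then bounds the absolute value of the total by $PR^{j-2}\prec w^2b^{j-2}$.

It remains to subtract the non-injective maps. Each of the boundedly many patterns of coincidences either creates a loop or produces a connected multigraph with $j$ edges and at most $j$ vertices. A loop contributes zero. The other multigraphs are not trees, so they are covered by the previous bound. ∎

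## Appendix C. Proof of Lemma 5

For integer $\beta$ we have $\|\nabla_u^\beta p\|_r\le C|u|^\beta\max_{|\alpha|=\beta}\|\partial^\alpha p\|_r$. Hence $\mathcal W_r^\beta(L)\subset\mathcal N_r^\beta(CL)$, and it suffices to treat the Nikolskii class.

Let $\mathsf F$ denote the Fourier transform, and let $k=\lfloor\beta\rfloor+1$. For $t>0$, put $u=e_i/t$, where $e_i$ is the $i$th coordinate vector, and
$$\mathcal S_i=\{\omega:t\le|\omega_i|=|\omega|_\infty\le2t\}.$$
On $\mathcal S_i$ we have $|e^{\mathrm iu\cdot\omega}-1|\ge2\sin(1/2)$, so $|\mathsf Fp|\le C|\mathsf F\nabla_u^kp|$ there. Plancherel's identity gives
$$\int_{\mathcal S_i}|\mathsf Fp|^2\le C\|\nabla_u^kp\|_\infty^{2-r}\|\nabla_u^kp\|_r^r\le Ct^{-\beta r}.$$
The inequalities of Hölder and Hausdorff–Young give instead
$$\int_{\mathcal S_i}|\mathsf Fp|^2\le Ct^{d(2/r-1)}\|\nabla_u^kp\|_r^2\le Ct^{-2(\beta-d/r+d/2)}.$$
One of these two bounds equals $Ct^{-2s}$. Hence, for all $t>0$,
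$$\int_{t\le|\omega|_\infty\le2t}|\mathsf Fp|^2\le Ct^{-2s}.\tag{13}$$

The moment conditions imply $|1-\mathsf FK(\omega)|\le C\min\{1,|\omega|^{\lfloor2s\rfloor+1}\}$. By Plancherel's identity, both $|D_h-D|$ and $\|K_h*f-f\|_2^2$ are at most
$$C\int|1-\mathsf FK(h\omega)|\,|\mathsf Ff(\omega)|^2\,d\omega\le C\sum_{j\in\mathbb Z}\min\{1,(2^jh)^{\lfloor2s\rfloor+1}\}\,2^{-2js}\le Ch^{2s}.$$

Finally, (13) and $\|p\|_2^2\le L$ give $\|\nabla_up\|_2^2\le C(|u|^2t^2+t^{-2s})$ for every $u$ and $t>0$. Taking $t=|u|^{-1/2}$ proves the last assertion. ∎
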